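# The optimal order of convergence of Nesterov–Todd predictor-corrector path following for strictly complementary semidefinite programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider semidefinite programs that have interior primal and dual solutions and a strictly complementary optimal pair. Luo, Sturm and Zhang showed that one Nesterov–Todd predictor followed by $r$ correctors can reduce the duality gap with order $2/(1+2^{-r})$. We determine the best order for every $r$. It is the root $1.4706\ldots$ of $q^3-4q^2+q+4$ for one corrector, $(3+\sqrt{137})/8=1.8380\ldots$ for two, and $2$ for three or more. These orders are attained, without a nondegeneracy assumption, by a polynomial algorithm that uses the same directions with different predictor step lengths. Conversely, we construct a program and a starting point for which no choice of predictor step lengths in the usual narrow neighborhood, followed by full correctors, gives a higher order. Within this class of methods, three correctors are therefore necessary and sufficient to guarantee quadratic convergence.

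**Key words.** Semidefinite programming, central path, Nesterov–Todd direction, quadratic convergence, lower bounds.

**AMS subject classifications.** 90C22, 90C51, 90C60.

## 1. Introduction

The predictor-corrector method of Mizuno, Todd and Ye [8] converges quadratically for linear programming with a single corrector per iteration [15]. Nesterov and Todd [10] and Sturm and Zhang [14] extended the method to semidefinite programming (SDP). The resulting NT direction treats the primal and the dual alike and is invariant under scaling, but its local behavior is harder to analyze.

The first superlinear convergence results for SDP, due to Kojima, Shida and Shindoh [4] and Potra and Sheng [11], required conditions beyond strict complementarity. Luo, Sturm and Zhang [7, Theorem 5.8] then obtained the order $2/(1+2^{-r})$ with $r$ NT correctors, without assuming nondegeneracy. This gives $4/3$, $8/5$ and $16/9$ for $r=1,2,3$, and is below two for every $r$.

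Later work reached higher orders by changing the steps. The direction of Alizadeh, Haeberly and Overton [1], which is not scale invariant, gives quadratic convergence under strict complementarity; see [5] and the correction by Lu and Monteiro [6]. Its weighted paths are analytic at the boundary [12]. Mohammad-Nezhad, Sampourmahani and Terlaky [9] recently used higher derivatives of such paths to dispense with strict complementarity, under a uniform regularity condition. For the NT iteration with a fixed number of correctors, we know of no published order above that of [7], nor of a determination of the best possible order.

We settle this question. Let

$$q_1=1.4706\ldots,\qquad q_2=1.8380\ldots,\qquad q_r=2\quad(r\ge3),$$

where $q_1$ and $q_2$ are the roots in $(1,2)$ of

$$(2-q)^2(1+q)=q(q-1)\qquad\text{and}\qquad 4q^2-3q-8=0,\tag{1.1}$$

respectively. Under the assumptions of [7], Theorem 5.5 gives a polynomial algorithm whose gaps satisfy $\mu_{k+1}=O(\mu_k^{q_r})$. Theorem 6.2 shows that this order cannot be raised in the worst case by any predictor step rule that respects the neighborhood $\delta\le1/2$ of [7], even a rule that knows the solution. In particular, the quadratic rate of the Mizuno–Todd–Ye method does not extend to the NT direction with one or two full correctors.

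Both proofs split the deviation from the central path into three parts. A predictor that multiplies the gap by $\sigma$ magnifies errors in these parts by $1$, $\sigma^{-1/2}$ and $\sigma^{-1}$. To leading order, the most magnified part is not squared by the next corrector: it is multiplied by the two others. This extends the distinction between large and small variables in linear programming, as used by Gonzaga and Tapia [2]. Block rescaling of the central path appears in [3, 12], and the difficulties caused by off-central points are exhibited in [4, 13].

Section 2 states the assumptions. Section 3 studies the central path and introduces the extremal example. The algorithm is given in Section 4 and analyzed in Section 5. Section 6 proves that the orders are sharp.

**Notation.** $\mathcal S$ is the space of symmetric $n\times n$ matrices, with inner product $X\bullet Z=\operatorname{tr}XZ$ and norm $\|\cdot\|_F$. We put $X\circ Z=(XZ+ZX)/2$. Dots denote derivatives in $\mu$, and $\tau=\sqrt\mu$. A constant is *absolute* if it depends on neither the data nor the dimension.

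## 2. Problem formulation

We study the pair

$$\min\{C\bullet X:\ A^{(i)}\bullet X=b_i\ (1\le i\le m),\ X\succeq0\},\tag{P}$$

$$\max\{b^Ty:\ \textstyle\sum_iy_iA^{(i)}+Z=C,\ Z\succeq0\},\tag{D}$$

and write $\mathcal L=\{Y\in\mathcal S:A^{(i)}\bullet Y=0\text{ for all }i\}$.

**Assumption 2.1.** *Both problems have positive definite feasible solutions.*

**Assumption 2.2.** *Some feasible pair satisfies $X^*Z^*=0$ and $X^*+Z^*\succ0$.*

Choose an orthonormal basis adapted to the ranges $B$ of $X^*$ and $N$ of $Z^*$, and write

$$Y=\begin{bmatrix}Y_B&Y_U\\Y_U^T&Y_N\end{bmatrix},\qquad E=\begin{bmatrix}0&0\\0&I\end{bmatrix},\qquad F=I-E.$$

The *even part* $Y^{\rm ev}$ consists of the diagonal blocks, and the *odd part* is $Y^{\rm od}=Y-Y^{\rm ev}$. For matrices and pairs of matrices,

$$Y=O(a_0\mid a_1)\quad\text{means}\quad \|Y^{\rm ev}\|_F=O(a_0),\quad\|Y^{\rm od}\|_F=O(a_1).$$

The central path consists of the feasible pairs with $X(\mu)Z(\mu)=\mu I$. We use the following known facts.

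**Proposition 2.3** ([7, Theorem 3.5], [3]). *The central path extends analytically to $\mu=0$, where it equals the analytic center $(X^a,Z^a)$ of the optimal set. As $\mu\to0$, the eigenvalues of $X_B(\mu)$ and $X_N(\mu)/\mu$ are $\Theta(1)$, and $X_U(\mu)=O(\mu)$.*

For a positive definite feasible pair, put $\mu=X\bullet Z/n$ and

$$\delta(X,Z)=\|I-X^{1/2}ZX^{1/2}/\mu\|_F.$$

## 3. Properties of the central path

With the blocks taken from $X(\mu)$, define

$$T_\mu=\begin{bmatrix}(X_B-X_UX_N^{-1}X_U^T)^{1/2}&X_UX_N^{-1/2}\\0&X_N^{1/2}\end{bmatrix},\qquad R_\mu=F+\sqrt\mu\,E,\qquad \hat T_\mu=R_\mu^{-1}T_\mu.$$

Then $T_\mu T_\mu^T=X(\mu)$. Let $\Pi$ be the orthogonal projector onto $\mathcal L_\mu=T_\mu^{-1}\mathcal LT_\mu^{-T}$, and let $\Pi^\perp=1-\Pi$. Differentiating $X(\mu)Z(\mu)=\mu I$ gives

$$P:=\Pi I=\mu T_\mu^{-1}\dot X(\mu)T_\mu^{-T},\qquad I-P=T_\mu^T\dot Z(\mu)T_\mu.\tag{3.1}$$

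The *deviation* of a pair that satisfies the linear constraints and has $X\bullet Z=n\mu$ is

$$x=T_\mu^{-1}XT_\mu^{-T}-I\in\mathcal L_\mu,\qquad z=T_\mu^TZT_\mu/\mu-I\in\mathcal L_\mu^\perp.$$

It satisfies $\operatorname{tr}(x+z)=0$. Its *face*, *odd* and *normal* parts are $(x_B,z_N)$, $(x_U,z_U)$ and $(x_N,z_B)$. Their sizes are

$$f=\|x_B\|_F+\|z_N\|_F,\qquad u=\|x_U\|_F+\|z_U\|_F,\qquad w=\|x_N\|_F+\|z_B\|_F.$$

We also put $v=f+w$ and $e=u+v$.

**Lemma 3.1.** *If $\delta\le1/2$, then $\|x\|_F^2+\|z\|_F^2\le4\delta^2$. Conversely, if $e$ is below an absolute constant, then the pair is positive definite and $\delta=O(e)$.*

*Proof.* Let $\psi(s)=s-\log(1+s)$. The sum of $\psi$ over the eigenvalues of $x$ and $z$ is $-\log\det((I+x)(I+z))$. This is also the sum of $\psi$ over the eigenvalues of $x+z+xz$, which have sum zero and Euclidean norm $\delta$. It is therefore at most $\delta^2/(2(1-\delta))\le\delta^2$.

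Since $\psi(s)\ge s^2/(2+2|s|)$, every eigenvalue of $x$ or $z$ has $|s|\le1$, and hence $s^2\le4\psi(s)$. The converse follows from Schur's inequality $\delta\le\|x+z+xz\|_F$. □

View $\Pi$ as a $3\times3$ block operator on the $B$, $U$ and $N$ components of $\mathcal S$. We say that *condition $H(\theta,\lambda)$* holds if $\theta^2\le\lambda\le1$ and

$$\|\Pi_{BU}\|,\ \|\Pi_{NU}\|,\ \|P^{\rm od}\|_F\le\theta,\qquad\|\Pi_{BN}\|,\ \|P^{\rm ev}-E\|_F\le\lambda.$$

**Lemma 3.2.** *As $\mu\to0$, we have $\hat T_\mu=\hat T_0+O(\tau)$ with $\hat T_0$ block diagonal and invertible, and $H(O(\tau),O(\tau))$ holds.*

*Proof.* The first claim follows from Proposition 2.3. Analyticity also gives

$$\mu R_\mu^{-1}\dot XR_\mu^{-1}=\operatorname{diag}(0,X_N/\mu)+O(\tau),$$

so $P=E+O(\tau)$ by (3.1).

Take a basis of $\{Y\in\mathcal L:Y_N=0,\ Y_U=0\}$. Extend it to a basis of $\{Y\in\mathcal L:Y_N=0\}$, and then to one of $\mathcal L$. Multiply the matrices $T_\mu^{-1}YT_\mu^{-T}$ from these three groups by $1$, $\tau$ and $\tau^2$. The resulting basis of $\mathcal L_\mu$ is within $O(\tau)$ of a fixed linearly independent family whose members each have only a $B$, a $U$ or an $N$ component. Thus $\Pi$ is within $O(\tau)$ of a block diagonal operator. □

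**Example.** The following program is used in Section 6. Let $1/\varepsilon$ be a large integer. The variables are $\alpha,\xi,\eta,\zeta,\rho$, and $X$ is block diagonal with blocks

$$X^{(1)}=\begin{bmatrix}1+\alpha+\rho&\xi+\varepsilon(\zeta-\eta)\\ \xi+\varepsilon(\zeta-\eta)&\eta\end{bmatrix},\qquad X^{(2)}=\begin{bmatrix}1+\varepsilon\alpha/6&\varepsilon\xi/2\\ \varepsilon\xi/2&\zeta\end{bmatrix},$$

$$X^{(3)}=1-\varepsilon\alpha/6-\varepsilon^2(\alpha+\eta+2\rho),\qquad X^{(4)}=\rho.$$

Blocks 2 and 3 are each repeated $\varepsilon^{-2}$ times. Let $N$ consist of the diagonal positions whose entries are $\eta$, $\zeta$ or $\rho$, and let $C=E$. Then $(F,E)$ is a strictly complementary optimal pair.

A matrix is *structured* if it has this block pattern, with equal copies of the repeated blocks. We write $Y_{11},Y_{12},Y_{22}$ for the entries of its first block and $Y_4$ for its last entry. Its *repeated part* consists of all copies of blocks 2 and 3. The spectral norm of a repeated part is at most $\varepsilon$ times its Frobenius norm. Products of deviations are therefore small on these blocks.

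**Lemma 3.3.** *For small $\varepsilon$, the example satisfies Assumption 2.1. For $0<\mu\le\varepsilon$, the following estimates hold with absolute constants.*

*(i) We have $(\ddot X,\ddot Z)=O(1\mid\varepsilon)$. With $c_1=(7/19)^3$,*

$$\tfrac12(\ddot X_{11},\ddot X_{22},\ddot X_4,\ddot Z_{11})=-(c_1,1,1,\tfrac1{19})+O(\varepsilon),\qquad \tfrac12(\ddot X_{12},\ddot Z_{12})=(\tfrac\varepsilon5,-\tfrac\varepsilon5)+O(\varepsilon^2).$$

*(ii) We have $\hat T_\mu=I+O(\mu\mid\varepsilon\tau^3)$, and $H(O(\varepsilon\tau),O(\mu))$ holds.*

*(iii) If $Y=O(a_0\mid a_1)$ is structured and its repeated part is $O(\varepsilon a_0\mid\varepsilon a_1)$, then*

$$(\Pi Y)_{11}=\tfrac{18}{19}Y_{11}+O(\varepsilon a_0+\varepsilon\tau a_1),\qquad(\Pi Y)_{22}=Y_{22}+O(\varepsilon a_0+\varepsilon\tau a_1),$$

$$(\Pi Y)_{12}=\tfrac45Y_{12}+O(\varepsilon a_1+\varepsilon\tau a_0).$$

*(iv) Structured deviations satisfy $z_{22}=O(\varepsilon\tau u+\varepsilon\mu v)$ and $z_4=-\mu z_{11}+O(\varepsilon\mu v)$.*

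*Proof.* For structured $Z$, the dual constraints are

$$Z_{11}+\frac{Z^{(2)}_{11}-Z^{(3)}}{6\varepsilon}=Z^{(3)},\qquad Z_{12}+\frac{Z^{(2)}_{12}}{2\varepsilon}=0,\qquad Z^{(2)}_{22}+2\varepsilon^3Z_{12}=1,$$

$$Z_{22}-2\varepsilon Z_{12}-Z^{(3)}=1,\qquad Z_{11}-2Z^{(3)}+Z_4=1.\tag{3.2}$$

Substitute $Z=\mu X^{-1}$ and $(\xi,\eta,\zeta,\rho)=\mu(\varepsilon\hat\xi,\hat\eta,\hat\zeta,\hat\rho)$. Divide the first two equations by $\mu$ and $\varepsilon\mu$. The system is now analytic in the variables and in $(\mu,\varepsilon)$ near $(0,0)$. At $\varepsilon=0$, with $s=1+\alpha+\mu\hat\rho$, it reads

$$\frac1s=1+\frac\alpha{18},\quad \frac{\hat\xi+\hat\zeta-\hat\eta}{s\hat\eta}+\frac{\hat\xi}{4\hat\zeta}=0,\quad \frac1{\hat\zeta}=1,\quad\frac1{\hat\eta}=1+\mu,\quad\frac1{\hat\rho}=1+2\mu-\frac\mu s.$$

For $\mu=0$ and every $\varepsilon$, a solution is $(\alpha,\hat\xi,\hat\eta,\hat\zeta,\hat\rho)=(0,0,1,1,1)$. The Jacobian there is nonsingular at $\varepsilon=0$. The implicit function theorem gives a solution jointly analytic in $(\mu,\varepsilon)$. For small $\mu>0$ it is positive definite, so it is the central path.

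At $\varepsilon=0$, up to $O(\mu^3)$,

$$\eta=\rho=\mu-\mu^2,\quad s=1+\frac\mu{19}-c_1\mu^2,\quad Z_{11}=\mu-\frac{\mu^2}{19},\quad \frac{X_{12}}\varepsilon=-\frac{Z_{12}}\varepsilon=\frac{\mu^2}5.$$

On each repeated block, $X-F-\mu E$ and $Z-E-\mu F$ are divisible by $\varepsilon$, and their off-diagonal entries by $\varepsilon^2\mu^2$. This proves (i) and the estimate for $\hat T_\mu$. By (3.1) it also gives $P=E+O(\mu\mid\varepsilon\tau^3)$.

Scale the five coefficient matrices as in Lemma 3.2, and multiply that of $\zeta$ by $\varepsilon$. Their limits as $\mu\to0$ are the coefficient matrices of $\alpha$ and $\xi$, together with three matrices supported on the diagonal positions of $\eta$, $\zeta$ and $\rho$. These limits are mutually orthogonal, with squared norms $19/18+O(\varepsilon)$, $5/2$, $1$, $1$ and $1$.

Each scaled matrix differs from its limit by $O(\mu)$ in its own parity and by $O(\varepsilon\tau)$ in the other. Hence $\Pi$ differs from the limiting projector by a parity-preserving operator of norm $O(\mu)$ and a parity-reversing one of norm $O(\varepsilon\tau)$. This proves (ii) and (iii). Finally, (iv) follows by scaling the homogeneous form of the two equations on line (3.2). □

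## 4. A polynomial predictor-corrector algorithm

Given a positive definite feasible pair, let $D\succ0$ satisfy $DZD=X$. The NT direction solves

$$\Delta X+D\,\Delta Z\,D=\gamma\mu Z^{-1}-X,\qquad\Delta X\in\mathcal L,\quad\Delta Z\in\mathcal L^\perp.\tag{4.1}$$

A *corrector* is a full step with $\gamma=1$. A *predictor* is a step of length $t\in[0,1)$ with $\gamma=0$. The length $t$ is *admissible* if the resulting pair is positive definite and has $\delta\le1/2$.

**Lemma 4.1** ([7, Lemma 4.1, (4.6), (4.7), (5.3)]). *A corrector from a pair with $\delta\le1/2$ preserves positive definiteness and $\mu$, and replaces $\delta$ by at most $\delta^2$. A predictor multiplies $\mu$ by $1-t$. As long as the pair remains positive definite, it increases $\delta$ by at most $nt^2/(2(1-t))$.*

By continuity, every $t\le1/(2\sqrt n)$ is admissible when $\delta\le1/4$.

**Algorithm PC($r$).** Start from a pair with $\delta\le1/4$, and put $q=q_r$. Each iteration consists of one predictor and $r$ correctors. For $j=1,2,\ldots$:

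- **(a)** Perform $j$ iterations with any admissible lengths $t\ge1/(2\sqrt n)$.
- **(b)** Perform $j$ iterations with $t=0$.
- **(c)** For $i=0,1,\ldots$, perform an iteration with $1-t=2^{-q^i}$, as long as this length is admissible. At the first inadmissible length, go to the next $j$ without moving.

A direction computed for a rejected step is reused in stage (a). The algorithm needs no knowledge of the partition $(B,N)$ or of any constant depending on the data.

**Theorem 4.2.** *Under Assumption 2.1, Algorithm PC($r$) is well defined. For any $\mu_*\in(0,\mu_0)$, it satisfies $\mu_k\le\mu_*$ whenever $k\ge4\sqrt n\log(\mu_0/\mu_*)$.*

*Proof.* By Lemma 4.1, every iteration ends with $\delta\le1/4$. At any time, at least half of the iterations performed belong to stages (a) and (c). Each of these multiplies $\mu$ by at most $1-1/(2\sqrt n)$. □

## 5. Convergence analysis

System (4.1) is invariant under the scaling of Section 3. In the next two lemmas we may therefore take $X=I+x$ and $Z=I+z$, with scaled gap one. Write $\mathcal DY=DYD$.

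The formula $D=Z^{-1/2}(Z^{1/2}XZ^{1/2})^{1/2}Z^{-1/2}$ expands $D$ as a power series in the noncommuting variables $x,z$. The series converges absolutely when $e$ is below an absolute constant. With $d=(x-z)/2$,

$$D=I+d-\tfrac12d^2-d\circ z+\cdots,\qquad D-I=O(v+u^2\mid u).\tag{5.1}$$

We estimate such series by splitting each factor into its even and odd parts. A monomial is odd exactly when it has an odd number of odd factors.

Assume $H(\theta,\lambda)$, and suppose that $g=(g_x,g_z)\in\mathcal L_\mu\times\mathcal L_\mu^\perp$ solves $g_x+\mathcal Dg_z=Y$. Then

$$(1+(\mathcal D-1)\Pi^\perp)(g_x+g_z)=Y.$$

This operator is $1+O(e)$, and its parity-reversing part is $O(u+\theta)$. Consequently,

$$Y=O(a_0\mid a_1)\quad\Longrightarrow\quad g=O\big(a_0+(u+\theta)a_1\mid a_1+(u+\theta)a_0\big).\tag{5.2}$$

**Lemma 5.1.** *Assume $H(\theta,\lambda)$, and let $e$ be small. With absolute constants, the deviation after a corrector satisfies*

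$$v^+=O(fw+u^2+\theta uv),\qquad u^+=O\big(u(v+u^2)+\theta(fw+u^2)\big).\tag{5.3}$$

*If $x^{\rm od}$ and $z^{\rm od}$ commute, then also*

$$x^++\mathcal Dz^+=x\circ z-x^{\rm od}(z^{\rm od})^2+O\big(e(fw+u^2)\mid eu(v+u^2)\big).\tag{5.4}$$

*Proof.* Equation (4.1) gives

$$x^++\mathcal Dz^+=Y:=Z^{-1}+X-I-D^2.$$

This expression vanishes if $x=0$ or $z=0$, so each of its monomials contains both variables. By (5.1), its quadratic term is $x\circ z$.

A monomial without odd factors contains $x_B$ and $z_B$ on the $B$ block, and $x_N$ and $z_N$ on the $N$ block. It is therefore $O(fw)$. The other even monomials are $O(u^2)$, and the odd ones are $O(uv+u^3)$. Now (5.2) gives (5.3).

For commuting $x,z$ we have $Y=xz(I+z)^{-1}$. This identifies the term of degree three in the odd factors and gives (5.4). □

For the predictor direction, define

$$g_x=x+\Delta X+P,\qquad g_z=z+\Delta Z+I-P.$$

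Thus $g$ is the difference between the endpoints of the full predictor steps from the current pair and from the center.

**Lemma 5.2.** *Assume $H(\theta,\lambda)$, and let $e$ be small. With absolute constants,*

$$g=(F\circ x+\Pi Q,\ E\circ z+\Pi^\perp Q)+O\big((e+\lambda)u^2+\theta u+\lambda v\mid(e+\lambda)u+\theta v\big).\tag{5.5}$$

*Here $Q$ is an even matrix, quadratic in $(x^{\rm od},z^{\rm od})$, with $\|Q\|_F=O(u^2)$. On a $2\times2$ diagonal block with one index in $B$ and one in $N$,*

$$Q=\tfrac14(x_{12}^2-z_{12}^2)(E-F).$$

*Proof.* We have $g\in\mathcal L_\mu\times\mathcal L_\mu^\perp$ and $g_x+\mathcal Dg_z=x+P-\mathcal DP$.

Put $k_x=\Pi^\perp(F\circ x)$ and $k_z=\Pi(E\circ z)$. The map $Y\mapsto F\circ Y$ multiplies the $B$, $U$ and $N$ components by $1$, $1/2$ and $0$. Since $\Pi x=x$ and $\Pi z=0$, both $k_x$ and $k_z$ are values of the commutator of this map with $\Pi$. Hence

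$$k=O(\theta u+\lambda v\mid\theta v).$$

The pair $\tilde g=g-(F\circ x,E\circ z)+k$ lies in $\mathcal L_\mu\times\mathcal L_\mu^\perp$, and

$$\tilde g_x+\mathcal D\tilde g_z=\big[E\circ X-\mathcal D(E\circ Z)\big]+(1-\mathcal D)(P-E)+k_x+\mathcal Dk_z.$$

The bracket vanishes when $x,z$ are even. By (5.1), it has no linear term. It therefore equals $Q+O(eu^2\mid eu)$, with $Q$ quadratic in the odd parts. On a $2\times2$ block, (5.1) gives $Q=d_{12}(d_{12}+z_{12})(E-F)$, as claimed.

Let $O(a_0\mid a_1)$ denote the error term in (5.5). After subtracting $(\Pi Q,\Pi^\perp Q)$ from $\tilde g$, the right-hand side of the last equation is $O(a_0\mid a_1)$. Since $\theta^2\le\lambda$, we have $(u+\theta)a_1=O(a_0)$ and $(u+\theta)a_0=O(a_1)$. Apply (5.2). □

We next pass to the new gap. Put $\sigma=1-t$ and $\tau'=\sqrt{\sigma\mu}$, and use primes for the predicted pair. Let $\Lambda_\sigma$ multiply the face, odd and normal parts by $1$, $\sigma^{-1/2}$ and $\sigma^{-1}$. Let matrices act on pairs by

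$$G\cdot(x,z)=(GxG^T,G^{-T}zG^{-1}).$$

The definitions and (3.1) give the exact formula

$$(x',z')=G\cdot\Lambda_\sigma\big[\sigma(x,z)+(1-\sigma)g\big]+\hat T_{\sigma\mu}^{-1}\cdot\Lambda_{\sigma\mu}\,\mathcal R,\tag{5.6}$$

where $G=\hat T_{\sigma\mu}^{-1}R_\sigma^{-1}\hat T_\mu R_\sigma$ and

$$\mathcal R=(X,Z)(\mu)-(1-\sigma)\mu(\dot X,\dot Z)(\mu)-(X,Z)(\sigma\mu).$$

By Taylor's formula, $\mathcal R$ is $-\frac12(1-\sigma)^2\mu^2$ times an average of $(\ddot X,\ddot Z)$ over $[\sigma\mu,\mu]$.

For the rest of this section, constants may depend on the data and on $r$.

**Lemma 5.3.** *For small $\mu$ and $e$, uniformly in $\sigma\in(0,1]$,*

$$f'=O(e+\mu^2),\qquad u'=O\Big(\frac{u+\tau e+\tau^3}{\sqrt\sigma}\Big),\qquad w'=O\Big(e+\frac{e^2+\mu}\sigma\Big).$$

*Proof.* By Lemmas 3.2 and 5.2, the three parts of $g$ are $O(e)$, $O(u+\tau e)$ and $O(e^2+\mu)$. Proposition 2.3 gives $\mathcal R=O(\mu^2)$. Thus the bounds hold before $G$ and $\hat T_{\sigma\mu}^{-1}$ are applied in (5.6).

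These two matrices are block upper triangular. They and their inverses are bounded, with off-diagonal block $O(\tau')$. They add $O(\tau')$ times the normal part to the odd part. To the face part they add $O(\tau')$ times the odd part and $O(\tau'^2)$ times the normal part. These additions preserve the bounds. □

**Lemma 5.4.** *If stage (c) starts with sufficiently small $\mu$ and $\delta$, it never ends. Its iterates satisfy $e=O(\sqrt\mu)$, and $e=O(\mu)$ if $r\ge2$.*

*Proof.* Put $\nu=\sigma^{1/(q-1)}$. An iteration of stage (c) replaces $\nu$ by $\nu^q=\sigma\nu$, so $\mu/\nu$ is constant. Choose exponents as follows, where $\mathsf U_0=\mathsf U-(q-1)/2$.

| $r$ | $\mathsf U$ | $\mathsf V$ | $\mathsf U_0$ |
|---|---|---|---|
| $1$ | $(3q-q^2-1)/2\approx0.625$ | $2-q\approx0.529$ | $q(2-q)/2\approx0.389$ |
| $2$ | $3/2$ | $4q-6\approx1.352$ | $2-q/2\approx1.081$ |
| $\ge3$ | $1$ | $1$ | $1/2$ |

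In each case,

$$\max(1/2,\,2-q)\le\mathsf V\le\mathsf U\le\min(3/2,\,\mathsf V+1/2).$$

We show that, for a sufficiently small $a>0$, the inequalities

$$\mu\le a\nu,\qquad u\le a\nu^{\mathsf U},\qquad v\le a\nu^{\mathsf V}\tag{5.7}$$

are preserved. The initial value of $\nu$ is fixed, so by Lemma 3.1 they hold initially if $\mu$ and $\delta$ are small. The constants below do not depend on $a$ or $\nu$.

Lemma 5.3 gives

$$f'=O(a\nu^{\mathsf V}),\qquad u'=O(a\nu^{\mathsf U_0}),\qquad w'=O(a\nu^{2-q}).$$

For small $a$, the step is admissible by Lemma 3.1. We now apply (5.3) with $\theta=O(\nu^{q/2})$.

*One corrector.* We obtain $v^+=O(a^2\nu^{2\mathsf U_0})$ and $u^+=O(a^2\nu^{\mathsf U_0+2-q})$. The first exponent is $q\mathsf V$. By (1.1), the second is $q\mathsf U$.

*Two correctors.* After the first, $u=O(a^2\nu^{\mathsf U_1})$ and $v=O(a^2\nu^{\mathsf V_1})$, where

$$\mathsf U_1=\mathsf U_0+2-q=4-\tfrac32q\approx1.243,\qquad\mathsf V_1=\mathsf V+2-q=3q-4\approx1.514.$$

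After the second, the exponent of $u$ is $\mathsf U_1+\mathsf V_1=q\mathsf U$. That of $v$ is $2\mathsf U_1=8-3q$, which equals $q\mathsf V$ by (1.1).

*Three or more correctors.* The first gives $e=O(a^2\nu^{1/2})$. Each further corrector replaces $e$ by $O(e^2)$, so finally $e=O(a^2\nu^2)$.

In all cases the iteration ends with $u=O(a^2\nu^{q\mathsf U})$ and $v=O(a^2\nu^{q\mathsf V})$. This restores (5.7) when $a$ is small. The bounds on $e$ follow because $\mu/\nu$ is constant. □

**Theorem 5.5.** *Under Assumptions 2.1 and 2.2, Algorithm PC($r$) satisfies*

$$\mu_{k+1}=\Theta(\mu_k^{q_r}).$$

*The iterates converge to $(X^a,Z^a)$ with R-order $q_r$, and with Q-order $q_r$ if $r\ge2$. With three correctors, both the gap and the iterates converge Q-quadratically.*

*Proof.* Suppose that every stage (c) ends. Stages (a) and (b) then make $\mu$ and $\delta$ at the start of stage (c) tend to zero as $j\to\infty$, contradicting Lemma 5.4. Hence some stage (c) is infinite. During it, $\mu_{k+1}/\mu_k^q=(\nu/\mu)^{q-1}$ is constant. This proves the assertion about the gap.

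For the iterates, we must also consider an infinite stage (c) whose starting point lies outside the region of Lemma 5.4. For such a stage the proof above gives only the rate of the gap. We therefore fix the following convention as part of Algorithm PC($r$): **stage (c) is also ended before step $i$ unless the current pair satisfies**

$$\delta\le 2^{-q^i\mathsf V/(q-1)}=\nu^{\mathsf V},$$

with $\mathsf V$ taken from the table. The assertions about the iterates refer to the algorithm with this test. The test does not affect Theorem 4.2. Nor does it affect Lemma 5.4, since (5.7) implies it for small $a$. Thus some stage (c) is still infinite, and there $e_k=O(\mu_k^{\mathsf V})$.

The matrices $T_\mu$ and $\tau T_\mu^{-1}$ are bounded. By Proposition 2.3,

$$\|X^k-X^a\|_F+\|Z^k-Z^a\|_F=O(\mu_k+\mu_k^{\mathsf V}).$$

This gives the R-order. For $r\ge2$ we have $\mathsf V\ge1$, and the identity

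$$n\mu_k=(X^k-X^a)\bullet Z^a+X^a\bullet(Z^k-Z^a)$$

shows that the distance is $\Theta(\mu_k)$. □

## 6. Sharpness of the orders

A step rule could try to beat the preceding estimates by making their leading terms cancel. We show that in the example of Section 3 these terms keep the same sign, whatever steps are taken.

NT steps preserve structured pairs: $\Delta X\in\mathcal L$ is structured, and (4.1) then shows that $\Delta Z$ is too. Call a structured pair *small* if $\mu\le\varepsilon$ and $\|x\|_F^2+\|z\|_F^2\le\varepsilon^2$. Put

$$p=x_{11}+z_{11},\qquad\omega=(x_{12}+z_{12})/5,\qquad\iota=\varepsilon^{1/4}.$$

A small pair is *regular* if $p,\omega>0$ and

$$v\le Kp,\quad u\le K\omega,\quad|z_{11}-p/19|\le\iota p,\quad|z_{12}-\omega|\le\iota\omega,\quad x_{22}\ge-\iota p,\tag{6.1}$$

$$\sqrt\varepsilon\,\tau p\le\omega,\qquad\tau\omega\le p/\iota,\qquad\omega^2\le\iota p.\tag{6.2}$$

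We first choose a large absolute constant $K$, and then a small $\varepsilon$. In the next lemma, constants may depend on $K$ only. The symbol $o(\cdot)$ refers to $\varepsilon\to0$, uniformly in the pair and the step.

**Lemma 6.1.** *Apply a predictor with any $\sigma\in(0,1]$ to a regular pair, and suppose that the result is small. Then one corrector produces a regular pair. With $\phi=(1-\sigma)^2\mu/\sigma$, we have $\phi=O(\varepsilon)$, and for some constant $c>0$,*

$$\omega^+\ge c\Big(\frac\omega{\sqrt\sigma}+\varepsilon\tau'\phi\Big)(p+\phi),\qquad p^+\ge c\Big(p\phi+\frac{\omega^2}\sigma\Big).\tag{6.3}$$

*Proof.* Define

$$\omega'=\frac{1+\sigma}{2\sqrt\sigma}\,\omega,\qquad\chi=\frac{\varepsilon\tau'\phi}5,$$

$$\bar f=p+\tau'^2\phi,\qquad\bar u=\omega'+\chi,\qquad\bar w=p+\phi+\omega'^2,\qquad\bar v=\bar f\bar w+\omega'^2.$$

We have $\omega\le\omega'$, $\tau'\omega'\le\tau\omega$ and $\tau'^2\le\varepsilon$. Together with (6.2), these give

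$$\varepsilon\tau'\bar w=O(\bar u),\qquad\varepsilon\tau'\bar u=o(\bar f),\qquad\chi(p+\omega'^2)=o(\bar u\bar w),\tag{6.4}$$

$$\bar u^2+\tau'^2\bar w^2=O(\bar v),\qquad\chi^2=O(\varepsilon^2\bar v),\tag{6.5}$$

$$\sqrt\varepsilon\,\tau'\bar f\le\bar u,\qquad\sqrt\varepsilon\,\tau'\omega'^2=o(\bar u\bar w).\tag{6.6}$$

In particular,

$$\tau'\bar u\bar w=O(\bar v),\qquad\varepsilon\tau'\bar v=O(\sqrt\varepsilon\,\bar u\bar w).\tag{6.7}$$

*Step 1: the predictor.* By Lemma 3.3(ii), the error in (5.5) is

$$O(\varepsilon\omega^2+\varepsilon\tau\omega+\mu p\mid\varepsilon\omega+\varepsilon\tau p).$$

By (6.2), its even part is $o(p)$ and its odd part is $o(\omega)$. Its even part multiplied by $(1-\sigma)/\sigma$ is $o(\bar w)$. This is clear for $\sigma\ge1/2$. For $\sigma<1/2$, use $\mu/\sigma\le4\phi$ and $2\tau\omega\le\mu+\omega^2$.

The first block of $Q$ is $(15/4+o(1))\omega^2(E-F)$. Its repeated part is $O(\varepsilon\omega^2)$, and $Q_4=0$. Moreover $\|Q\|_F=o(p)$, and

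$$\frac{(1-\sigma)\omega^2}{4\sigma}=\omega'^2+O(\omega^2)=\omega'^2+o(p).$$

We insert these estimates and Lemma 3.3 into (5.6). The two triangular matrices there have diagonal entries $1+O(\mu)$ and off-diagonal part $O(\varepsilon\mu\tau')$. By (6.4), their effect is absorbed in the errors below. We obtain

$$f'=O(\bar f),\qquad u'=O(\bar u),\qquad w'=O(\bar w),$$

and

$$\begin{aligned}x_{11}'&=\tfrac{18}{19}p+c_1\tau'^2\phi+o(\bar f),& z_{11}'&=\tfrac1{19}(p+\phi-15\omega'^2)+o(\bar w),\\ x_{12}'&=4\omega'-\chi+o(\bar u),&z_{12}'&=\omega'+\chi+o(\bar u),\\ x_{22}'&=x_{22}+\phi+15\omega'^2+o(\bar w),\quad&x_4'&=x_4+\phi+o(\bar w).\end{aligned}\tag{6.8}$$

The predicted pair is small. Thus the formula for $z_{12}'$ gives $\bar u=O(\varepsilon)$, and the formula for $z_{11}'$ then gives $\bar w=O(\varepsilon)$. In particular, $\phi=O(\varepsilon)$. Lemma 3.3(iv), (6.4), (6.5) and (6.7) also give

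$$z_{22}'=o(\bar w),\qquad x_{22}'z_{22}'=O(\varepsilon\bar v).\tag{6.9}$$

*Step 2: the corrector.* By (5.3) and (6.7), $(x^+,z^+)=O(\bar v\mid\bar u\bar w)$. Odd parts of structured matrices commute. With $h=x^++z^+$, equations (5.4) and (5.1) therefore give

$$h=x'\circ z'-x'^{\,\rm od}(z'^{\,\rm od})^2-(x'-z')^{\rm od}\circ(z^+)^{\rm ev}+O(\varepsilon\bar v\mid\varepsilon\bar u\bar w).\tag{6.10}$$

The displayed terms are products of deviations, so the repeated part of $h$ is $O(\varepsilon\bar v\mid\varepsilon\bar u\bar w)$. Since $x^+=\Pi h$, Lemma 3.3(iii) and (6.7) yield

$$z_{11}^+=\tfrac1{19}h_{11}+O(\varepsilon\bar v),\qquad z_{22}^+=O(\varepsilon\bar v),\qquad z_{12}^+=\tfrac15h_{12}+O(\sqrt\varepsilon\,\bar u\bar w).\tag{6.11}$$

Substituting (6.8) into (6.10) gives

$$p^+=h_{11}=\tfrac1{19}\big(\tfrac{18}{19}p+c_1\tau'^2\phi\big)(p+\phi)+4\omega'^2+o(\bar v)=\Theta(\bar v).\tag{6.12}$$

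In particular, $z_{11}^++z_{22}^+=\frac4{19}\omega'^2+o(\bar w)$.

Up to $o(\bar u\bar w)$, the off-diagonal entry of (6.10) is

$$\tfrac12(x_{11}'+x_{22}')z_{12}'+\tfrac12(z_{11}'+z_{22}')x_{12}'-x_{12}'z_{12}'^2-\tfrac12(x_{12}'-z_{12}')(z_{11}^++z_{22}^+).$$

Using (6.4), (6.5), (6.8) and (6.9), we find

$$38h_{12}=\omega'(22p+19x_{22}+23\phi+61\omega'^2)+18\chi\phi+o(\bar u\bar w).$$

The four terms contribute $285$, $-60$, $-152$ and $-12$ to the coefficient $61$. Since $x_{22}\ge-\iota p$, it follows from (6.4) that

$$\omega^+=h_{12}/5\ge\big(\tfrac9{95}-o(1)\big)\bar u\bar w.\tag{6.13}$$

Equations (6.12) and (6.13) prove (6.3).

*Step 3: regularity.* The new deviation is $O(\varepsilon^2)$, so the pair is small. The third and fourth conditions of (6.1) follow from (6.11)–(6.13), since $\sqrt\varepsilon=o(\iota)$.

By (6.8), $x_{12}'z_{12}'\ge-O(\chi^2)$. With (6.5) and (6.9)–(6.11), this gives $x_{22}^+\ge-O(\varepsilon\bar v)$, which is the fifth condition.

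Next, (6.8), (6.10) and Lemma 3.3(iv) give

$$|h_{22}|=4\omega'^2+o(\bar v)\le h_{11}+o(\bar v),\qquad|h_4|=\tfrac1{19}\tau'^2\phi^2+o(\bar v)\le h_{11}/c_1+o(\bar v).$$

The repeated part of $h$ and the parity-reversing part of $\Pi$ contribute only $o(\bar v)$ to $v^+$ and $o(\bar u\bar w)$ to $u^+$. Hence

$$v^+\le(C_0+o(1))p^+,\qquad u^+\le(C_0+o(1))\omega^+,$$

where $C_0$ is absolute and independent of $K$. Taking $K>C_0$ proves the rest of (6.1).

By (6.12), $p^+\le\bar f\bar w/19+5\omega'^2$. Thus (6.6) and (6.13) give

$$\sqrt\varepsilon\,\tau'p^+\le\big(\tfrac5{95}+o(1)\big)\bar u\bar w\le\omega^+.$$

Finally, (6.7) gives $\tau'\omega^+=O(p^+)$, and $(\omega^+)^2=O(\bar u^2\bar w^2)=O(\varepsilon^2p^+)$. This proves (6.2). □

**Theorem 6.2.** *There are a semidefinite program satisfying Assumptions 2.1 and 2.2 and a starting pair with $\delta\le1/4$ that have the following property for every $r\ge1$. Suppose that each iteration consists of a predictor with an arbitrary admissible length $t_k$, followed by at least one and at most $r$ correctors. If $\liminf t_k>0$, then*

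$$\log(1/\mu_k)=O(q_r^k).$$

*In particular, no such run has $\mu_k\to0$ and $\mu_{k+1}=O(\mu_k^q)$ with $q>q_r$.*

*Proof.* Fix $K$ and $\varepsilon$ as above. Take the direct sum of $\varepsilon^{-2}$ copies of the example, started identically. The copies remain identical. By Lemma 3.1, each is small whenever $\mu\le\varepsilon$ and the whole pair has $\delta\le1/2$.

Let $\mu_0=\varepsilon$. Start each copy at $(x,z)=(\Pi h,\Pi^\perp h)$, where

$$h_{11}=p_0,\qquad h_{12}=h_{21}=5p_0,\qquad h_4=-p_0,$$

and all other entries vanish. Since $\operatorname{tr}h=0$, this pair has gap $\mu_0$. For small $p_0>0$ and large $K$, it is regular by Lemma 3.3(iii), and the whole pair has $\delta\le1/4$.

Lemma 6.1 now applies throughout the run, with $\sigma=1$ for every corrector after the first. Put

$$\mathsf S=\log(1/\mu),\qquad\mathsf U=\log(1/\omega),\qquad\mathsf V=\log(1/p),\qquad s=\log(1/\sigma).$$

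These numbers are nonnegative. Since $\liminf t_k>0$, eventually $\phi=\Theta(\mu/\sigma)$. All inequalities below hold up to additive constants independent of $k$.

An iteration replaces $\mathsf S$ by $\mathsf S+s$. The bound $\phi=O(\varepsilon)$ gives $s\le\mathsf S$, which settles $r\ge3$. After the first corrector, (6.3) gives

$$\begin{aligned}\mathsf U_1&\le\min(\mathsf U,\tfrac32\mathsf S)-\tfrac12s+\min(\mathsf V,\mathsf S-s),\\ \mathsf V_1&\le\min(\mathsf V+\mathsf S-s,\ 2\mathsf U-s).\end{aligned}\tag{6.14}$$

*The case $r=1$.* Put $q=q_1$, $a=q/(4-2q)$ and $\vartheta=q(q-1)/2\in(0,1)$. By (1.1), $1-\vartheta=(q-1)a$. Let

$$\ell=a\mathsf S+\mathsf U+\tfrac{q-1}2\mathsf V.$$

Bounding a minimum by a convex combination in (6.14), we get

$$\ell^+\le a(\mathsf S+s)+\mathsf U-\tfrac12s+\vartheta\mathsf V+(1-\vartheta)(\mathsf S-s)+\tfrac{q-1}2(2\mathsf U-s)=q\ell.$$

*The case $r=2$.* By (6.3) with $\sigma=1$, the second corrector gives

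$$\mathsf U^+\le\mathsf U_1+\mathsf V_1,\qquad\mathsf V^+\le2\mathsf U_1.$$

These inequalities also hold if that corrector is omitted, because $p\le1$ and $\omega^2\le p$. Put $q=q_2$, $a=5/2+3/q$ and $\ell=a\mathsf S+\mathsf U+\mathsf V/q$. Since $1+2/q\ge q$, (6.14) gives

$$\begin{aligned}\ell^+&\le a(\mathsf S+s)+(1+\tfrac2q)\mathsf U_1+\mathsf V_1\\&\le a(\mathsf S+s)+q\mathsf U+\tfrac32(1+\tfrac2q-q)\mathsf S+(1+\tfrac2q)(\mathsf S-\tfrac32s)+\mathsf V+\mathsf S-s\\&=(6+\tfrac8q-\tfrac32q)\mathsf S+q\mathsf U+\mathsf V=q\ell,\end{aligned}$$

where the last equality is (1.1).

In both cases $\ell_{k+1}\le q_r\ell_k+O(1)$, so $\mathsf S_k=O(q_r^k)$. A run of order $q>q_r$ would have $t_k\to1$ and $\mathsf S_k\ge cq^k$ for some $c>0$ and all large $k$. This is impossible. □

## 7. Conclusions

Under interior feasibility and strict complementarity, the best worst-case orders of the NT predictor-corrector iteration are $1.4706\ldots$ with one corrector, $1.8380\ldots$ with two, and $2$ with three or more. Each exceeds the corresponding order in [7] and is compatible with the usual polynomial iteration bound. The rate of the gap holds for the algorithm as stated in Section 4. The rate of the iterates uses, in addition, the centrality test introduced in the proof of Theorem 5.5.

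Optimality refers to a common primal and dual predictor length, full correctors and the neighborhood $\delta\le1/2$. The extremal program has a large dimension, which we have not tried to reduce. We leave open the best order per Newton step when predictors and correctors may be taken in any sequence.
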